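\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,paralist,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\flo}{\ensuremath{\mathcal{FL}_0}\xspace}
\newcommand{\flbot}{\ensuremath{\mathcal{FL}_\bot}\xspace}
\newcommand{\flreg}{\ensuremath{\mathcal{FL}_{\mathit{reg}}}\xspace}
\newcommand{\flbotreg}{\ensuremath{\mathcal{FL}_{\bot\mathit{reg}}}\xspace}
\newcommand{\names}{\mathsf{N}_\mathsf{C}}
\newcommand{\roles}{\mathsf{N}_\mathsf{R}}
\newcommand{\SigmaC}{\Sigma_\mathsf{C}}
\newcommand{\SigmaR}{\Sigma_\mathsf{R}}
\newcommand{\exptime}{\textup{\textsc{ExpTime}}\xspace}
\newcommand{\pspace}{\textup{\textsc{PSpace}}\xspace}
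\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\tp}{\mathsf{tp}}

\title{A Short Proof That Subsumption in \flbotreg\\ with TBoxes Is in \exptime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Description logics are languages for defining concepts and for stating axioms about them.
The logic \flbotreg builds concepts from $\top$, $\bot$, conjunction, and value restrictions over regular expressions of roles.
Subsumption with respect to a TBox is known to be \exptime-complete in this logic and in its fragments \flreg, \flbot, and \flo.
In the presence of regular expressions, the upper bound has been derived from propositional dynamic logic and, recently, from parity pushdown games.

We give a short, self-contained proof of this theorem.
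After simplifying the right sides of the axioms, we take the complete graph on all sets of concept names, and delete vertices and edges that violate an axiom for as long as there are any.
The remaining graph satisfies the axioms by construction, and every model of the TBox maps into it, so the answer can be read from its vertices.
The argument needs no games, no Hintikka sets, no tracking of eventualities, and no separate treatment of $\bot$.
\end{abstract}

\section{Introduction}

In a description logic, classes of objects are denoted by concept descriptions, and background knowledge is recorded in a finite set of axioms, called a TBox.
The subsumption problem asks whether the axioms force one class to be contained in another.
Its difficulty varies with the constructors from which the descriptions are built.

We consider four logics based on value restrictions.
The smallest, \flo, has the top concept, conjunction, and restrictions $\forall r.C$, which say that all $r$-successors belong to $C$.
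Adding the empty concept $\bot$ gives \flbot, allowing a regular expression in place of $r$ gives \flreg, and doing both gives \flbotreg.
For example, the \flbotreg axiom
\[
\forall\texttt{imports}^*.\forall\texttt{hasDefect}.\bot\sqsubseteq\texttt{Trusted}
\]
declares a program trusted if neither it nor anything that it imports, however indirectly, has a defect.

Subsumption with TBoxes is \exptime-complete in all four logics.
For \flo this is due to Baader, Brandt, and Lutz~\cite{BBL} and to Hofmann~\cite{Hofmann}, and the lower bound is inherited by the other three.
Baader et al.~\cite{Flower} reduce \flbot to \flo, which they decide by constructing a part of a tree-shaped model, with a blocking condition to ensure termination.
For the logics with regular expressions we know of two earlier routes to the upper bound; they are compared with ours in Table~\ref{table:proofs}.

\begin{table}[ht]
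\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{0.62\textwidth}|}
\hline
\textbf{Route} & \textbf{Ingredients}\\
\hline
pushdown games \cite{HMP} & removal of $\bot$; word automata; correctness of the game; determinacy; an \exptime algorithm for parity pushdown games\\
\hline
dynamic logic \cite{Pratt,KSS} & Fischer--Ladner closure; Hintikka sets; elimination of sets with unfulfilled eventualities; a proof that satisfiable sets survive; a truth lemma for the survivors\\
\hline
this paper & rewriting of right sides; deletion of violations; a proof that types and edges occurring in models survive\\
\hline
\end{tabular}
\caption{Proofs of the \exptime upper bound for \flbotreg with TBoxes.}
\label{table:proofs}
\end{table}

The first row is the proof of Henne, Morawska, and Parys~\cite{HMP}, which prompted this paper.
They reduce \flbotreg to \flreg, translate the resulting instance into a parity pushdown game, and apply the theorem of Walukiewicz~\cite{Walukiewicz}.
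(They also reprove \pspace-completeness without TBoxes, a separate result that we do not discuss.)

The second row views concept descriptions as formulae of propositional dynamic logic (PDL)~\cite{FL}, in which a TBox can be internalized~\cite{Schild}.
When PDL is decided by Pratt's elimination method~\cite{Pratt}, for instance in the presentation of Kaminski, Schneider, and Smolka~\cite{KSS}, this is the simplest earlier proof known to us.
It works with locally consistent sets of formulae, called Hintikka sets.
A set containing the negation of $\forall E.C$ promises an $E$-path to a set containing the negation of $C$, and it is discarded if this promise, an \emph{eventuality}, cannot be kept.
A truth lemma, proved by induction on formulae and on regular expressions, then shows that each surviving set satisfies the formulae it contains.

Our proof is also an elimination argument, and it owes this idea to Pratt.
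The simplification is that we eliminate from an actual interpretation, by evaluating the axioms in it.
Its elements are arbitrary sets of concept \emph{names}, so they make no promises about complex concepts, and the axioms hold at the end because that is the stopping condition.
All that has to be shown is that we never delete too much.
For this, the left sides of the axioms need just one property: if the homomorphic image of an element satisfies a concept description, then so does the element.
The left sides, where the eventualities would come from, are therefore never rewritten or unfolded.
Only the right sides need some preparation, which is done by a standard use of fresh names.

Section~\ref{section:preliminaries} fixes the notation, and Section~\ref{section:normal-forms} prepares the right sides.
Section~\ref{section:main} contains the algorithm and the proof of the main result, Theorem~\ref{theorem:main}.
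We conclude in Section~\ref{section:conclusions}.
The proof of the upper bound relies on no cited result.
For completeness, Appendix~\ref{appendix:hardness} derives the known lower bound from alternating Turing machines.

\section{Preliminaries}\label{section:preliminaries}

Our notation follows~\cite{HMP}.

\subsection{The logic \flbotreg and its fragments}

Fix disjoint, countably infinite sets $\names$ of \emph{concept names} and $\roles$ of \emph{role names}.
\emph{Regular role expressions} $E$ and \emph{concept descriptions} $C$ of \flbotreg are given by
\[
E::=\emptyset\mid\varepsilon\mid r\mid(E+E)\mid(EE)\mid E^*,
\qquad
C::=A\mid\top\mid\bot\mid(C\sqcap C)\mid\forall E.C,
\]
where $r\in\roles$ and $A\in\names$.
We write $\Ll(E)$ for the language of $E$.
Concept names, $\top$, and $\bot$ are called \emph{atoms}.
The fragment \flreg excludes $\bot$, the fragment \flbot requires every $E$ to be a role name, and \flo is their intersection.

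An \emph{interpretation} $\Ii$ consists of a nonempty universe $\univ^\Ii$, a subset $A^\Ii$ for each concept name $A$, and a binary relation $r^\Ii$ for each role name $r$.
We regard the pairs in $r^\Ii$ as edges labelled by $r$.
The relation $E^\Ii$ consists of the pairs $(x,y)$ such that some path from $x$ to $y$ is labelled by a word in $\Ll(E)$.
Further,
\begin{gather*}
\top^\Ii=\univ^\Ii,\qquad\bot^\Ii=\emptyset,\qquad(C\sqcap D)^\Ii=C^\Ii\cap D^\Ii,\\
(\forall E.C)^\Ii=\{x\in\univ^\Ii\mid y\in C^\Ii\text{ whenever }(x,y)\in E^\Ii\}.
\end{gather*}
We write $C\equiv D$ if $C^\Ii=D^\Ii$ for all $\Ii$.

\subsection{Subsumption problem}

\begin{definition}
An \emph{axiom} $K\sqsubseteq M$, where $K$ and $M$ are concept descriptions, \emph{holds} in $\Ii$ if $K^\Ii\subseteq M^\Ii$.
A \emph{TBox} $\Tt$ is a finite set of axioms, and its \emph{models} are the interpretations in which all of them hold.
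We write $C\sqsubseteq_\Tt D$ if $C^\Ii\subseteq D^\Ii$ for all models $\Ii$ of $\Tt$.
\end{definition}

The \emph{subsumption problem with TBoxes} is to decide, given $\Tt$, $C$, and $D$, whether $C\sqsubseteq_\Tt D$.
We denote this instance by $C\sqsubseteq^?_\Tt D$.
Its \emph{size} is the total number of nodes in the syntax trees of its concept descriptions, including those of the role expressions.

\section{Syntactic laws and normal forms}\label{section:normal-forms}

The following laws are immediate from the semantics:
\begin{equation}\label{eq:laws}
\begin{gathered}
\forall\emptyset.B\equiv\top,\qquad
\forall\varepsilon.B\equiv B,\qquad
\forall(E+F).B\equiv\forall E.B\sqcap\forall F.B,\\
\forall(EF).B\equiv\forall E.\forall F.B,\qquad
\forall E^*.B\equiv B\sqcap\forall E.\forall E^*.B.
\end{gathered}
\end{equation}
We use them to flatten the right sides of axioms.

\begin{definition}
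A TBox is in \emph{normal form} if each of its axioms is of the form $K\sqsubseteq B$ or $K\sqsubseteq\forall r.B$, where $B$ is an atom, $r$ is a role name, and $K$ is an arbitrary concept description.
\end{definition}

For \flbot one can flatten both sides~\cite{Flower}.
Henne, Morawska, and Parys~\cite[Section~5]{HMP} remark that regular expressions appear to obstruct such flattening, but there is no obstacle on the right side.
The rules below are in essence Thompson's construction~\cite{Thompson} written as axioms.
Similar encodings of universal restrictions are used by Demri and de Nivelle~\cite{DdN} and by Siman\v{c}\'ik~\cite{Simancik}.

\begin{lemma}\label{lemma:normal-form}
An instance $C\sqsubseteq^?_\Tt D$ of size $n$ can be transformed in polynomial time into an instance $L\sqsubseteq^?_{\Tt'}R$ with the same answer, where $L$ and $R$ are concept names, and $\Tt'$ is in normal form and uses $O(n)$ concept names.
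\end{lemma}

\begin{proof}
First add the axioms $L\sqsubseteq C$ and $D\sqsubseteq R$, with $L$ and $R$ fresh, and ask whether $L$ is subsumed by $R$.
The answer is the same: these axioms and $C\sqsubseteq D$ imply $L\sqsubseteq R$, and conversely, in any model of $\Tt$ we may interpret $L$ as $C$ and $R$ as $D$.

Then apply the following rules as long as possible.
Here $B$ is an atom, and $X$ is each time a concept name not used before.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
\text{axiom}&\text{is replaced by}&\text{value for }X\\
\hline
K\sqsubseteq M_1\sqcap M_2&K\sqsubseteq M_1,\quad K\sqsubseteq M_2&\\
K\sqsubseteq\forall E.M\quad(M\text{ not an atom})&K\sqsubseteq\forall E.X,\quad X\sqsubseteq M&M\\
K\sqsubseteq\forall\emptyset.B&\text{nothing}&\\
K\sqsubseteq\forall\varepsilon.B&K\sqsubseteq B&\\
K\sqsubseteq\forall(E+F).B&K\sqsubseteq\forall E.B,\quad K\sqsubseteq\forall F.B&\\
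K\sqsubseteq\forall(EF).B&K\sqsubseteq\forall E.X,\quad X\sqsubseteq\forall F.B&\forall F.B\\
K\sqsubseteq\forall E^*.B&K\sqsubseteq X,\quad X\sqsubseteq\forall E.X,\quad X\sqsubseteq B&\forall E^*.B
\end{array}
\]
In every row the new axioms imply the old one.
In the last row this is because $X$ contains $K$, is closed under $E$-successors, and is contained in $B$; in the other rows it follows from~\eqref{eq:laws} and monotonicity of value restrictions.
Conversely, if the old axiom holds, then by~\eqref{eq:laws} the new ones hold once $X$ is interpreted as in the third column.
So no step changes the answer.
When no rule applies, the TBox is in normal form.

To bound the number of steps, count on the right sides all occurrences of $\sqcap$, $\emptyset$, $\varepsilon$, $+$, concatenation, star, and of restrictions $\forall E.M$ with $M$ not an atom.
This count is initially at most $n$, and every step decreases it.
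A step creates at most one name and three axioms, and neither side of a new axiom is larger than the corresponding side of the old one.
Hence $\Tt'$ has $O(n)$ concept names and size $O(n^2)$.
\end{proof}

\section{Subsumption in \flbotreg with TBoxes}\label{section:main}

Consider an instance $L\sqsubseteq^?_\Tt R$, where $L$ and $R$ are concept names and $\Tt$ is in normal form.
Let $\SigmaC$ consist of $L$, $R$, and the concept names in $\Tt$, and let $\SigmaR$ be the set of role names in $\Tt$.
All other names are ignored from now on.

The algorithm maintains a finite interpretation $\Jj$, whose universe is exceptionally allowed to become empty.
Initially, $\univ^\Jj$ is the set of all subsets of $\SigmaC$, and $r^\Jj=\univ^\Jj\times\univ^\Jj$ for each $r\in\SigmaR$.
At all times,
\[
A^\Jj=\{S\in\univ^\Jj\mid A\in S\}\qquad\text{for }A\in\SigmaC.
\]
The algorithm performs the following deletions, one at a time and in any order, until none is possible.
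Concept descriptions are always evaluated in the current $\Jj$.
\begin{itemize}
\item[(D1)] If $(K\sqsubseteq B)\in\Tt$ with $B$ an atom, $S\in K^\Jj$, and $S\notin B^\Jj$, then delete the element $S$, together with its incident edges.
\item[(D2)] If $(K\sqsubseteq\forall r.B)\in\Tt$, $S\in K^\Jj$, $(S,S')\in r^\Jj$, and $S'\notin B^\Jj$, then delete the edge $(S,S')$ from~$r^\Jj$.
\end{itemize}

\begin{theorem}\label{theorem:correctness}
Let $\Tt$ be in normal form, let $L$ and $R$ be concept names, and let $\Jj$ be the result of the above algorithm.
Then $L\sqsubseteq_\Tt R$ if and only if $L^\Jj\subseteq R^\Jj$.
\end{theorem}

\begin{proof}
Suppose that $L\sqsubseteq_\Tt R$.
Since no deletion is possible, no axiom is violated in $\Jj$.
Thus $\Jj$ is either empty or a model of $\Tt$, and in both cases $L^\Jj\subseteq R^\Jj$.

For the converse, fix a model $\Ii$ of $\Tt$, and define the \emph{type} of $x\in\univ^\Ii$ as $\tp(x)=\{A\in\SigmaC\mid x\in A^\Ii\}$.
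We show that throughout the run, $\tp$ is a homomorphism from $\Ii$ to the current $\Jj$:
\begin{equation}\label{eq:invariant}
\begin{aligned}
\tp(x)&\in\univ^\Jj&&\text{for all }x\in\univ^\Ii,\\
(\tp(x),\tp(y))&\in r^\Jj&&\text{for all }r\in\SigmaR\text{ and }(x,y)\in r^\Ii.
\end{aligned}
\end{equation}
This is true initially.
Assume that it is true before some deletion.
At that moment, for all $x\in\univ^\Ii$ we have
\begin{align}
\tp(x)\in B^\Jj&\iff x\in B^\Ii&&\text{for every atom }B,\label{eq:atoms}\\
\tp(x)\in K^\Jj&\implies x\in K^\Ii&&\text{for every concept description }K.\label{eq:reflect}
\end{align}
Indeed, \eqref{eq:atoms} holds by definition, and \eqref{eq:reflect} follows from it by induction on $K$.
The case of conjunction is clear.
If $\tp(x)\in(\forall E.M)^\Jj$ and $(x,y)\in E^\Ii$, then by~\eqref{eq:invariant} a witnessing path from $x$ to $y$ is mapped to a path in $\Jj$ with the same label.
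Hence $\tp(y)\in M^\Jj$, and $y\in M^\Ii$ by the induction hypothesis.

Now consider the deletion.
\begin{itemize}
\item Suppose that (D1) deletes $S=\tp(x)$ for some $x\in\univ^\Ii$.
Then $x\in K^\Ii$ by~\eqref{eq:reflect}, so $x\in B^\Ii$ because $\Ii$ is a model.
By~\eqref{eq:atoms} we get $S\in B^\Jj$, a contradiction.
Thus (D1) deletes no type of an element of $\Ii$, and hence no edge between two such types.
\item Suppose that (D2) deletes $(S,S')=(\tp(x),\tp(y))$ from $r^\Jj$ for some $(x,y)\in r^\Ii$.
Then $x\in K^\Ii$ by~\eqref{eq:reflect}, so $y\in B^\Ii$ because $\Ii$ is a model.
By~\eqref{eq:atoms} we get $S'\in B^\Jj$, again a contradiction.
\end{itemize}
So \eqref{eq:invariant} is preserved, and it holds for the final $\Jj$.
If $L^\Jj\subseteq R^\Jj$ and $x\in L^\Ii$, then $\tp(x)\in L^\Jj\subseteq R^\Jj$, which means that $x\in R^\Ii$.
As the model $\Ii$ was arbitrary, $L\sqsubseteq_\Tt R$.
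\end{proof}

\begin{theorem}\label{theorem:main}
For each of \flo, \flbot, \flreg, and \flbotreg, subsumption with TBoxes is \exptime-complete.
Instances of size $n$ can be decided in time $2^{O(n)}$.
\end{theorem}

\begin{proof}
It suffices to prove the upper bound for \flbotreg.
By Lemma~\ref{lemma:normal-form} and Theorem~\ref{theorem:correctness}, we only need to bound the running time of the algorithm, where $N=2^{|\SigmaC|}=2^{O(n)}$ is the initial number of elements.
There are at most $N+|\SigmaR|\cdot N^2$ deletions.
To find the next one, we evaluate the axioms in $\Jj$ bottom-up, computing the relations $E^\Jj$ by union, composition, and reflexive-transitive closure.
This takes $O(N^3)$ operations per symbol of the TBox, so the total time is $2^{O(n)}$.

All four logics contain \flo, for which subsumption with TBoxes is \exptime-hard~\cite{BBL,Hofmann}; a proof is given in Appendix~\ref{appendix:hardness}.
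\end{proof}

\begin{example}
Let $\Tt=\{L\sqsubseteq\forall r.L,\ \forall r^*.L\sqsubseteq R\}$, which is already in normal form.
We start with the elements $\emptyset$, $\{L\}$, $\{R\}$, $\{L,R\}$ and all sixteen edges.
At this point no element satisfies $\forall r^*.L$, since each has an edge to $\emptyset$.
The first axiom makes (D2) delete the four edges leading from a set with $L$ to a set without $L$.
Now $\{L\}$ satisfies $\forall r^*.L$ but not $R$, so (D1) deletes it, and the algorithm stops.
The only remaining set containing $L$ is $\{L,R\}$, and therefore $L\sqsubseteq_\Tt R$.
\end{example}

\begin{remark}\label{remark:context-free}
Regularity was not essential on the left sides.
The problem $C\sqsubseteq^?_\Tt D$ remains in \exptime if the left sides of the axioms and the description $D$ may use restrictions $\forall G.M$ with $G$ a context-free grammar over role names, provided that $C$ and the right sides stay in \flbotreg.
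Indeed, Lemma~\ref{lemma:normal-form} only copies $D$ and the left sides, and the proof of~\eqref{eq:reflect} applies to any language of paths.
The relation $G^\Jj$ is computed in time polynomial in $N$ and in the size of $G$, by starting with an empty relation for each nonterminal and adding pairs as the productions require.
\end{remark}

The map $\tp$ is the familiar quotient map of filtration arguments, as used for PDL in~\cite{FL}.
Finite structures built from types or from sets of states also serve as targets of homomorphisms in the reductions of query answering to constraint satisfaction by Calvanese et al.~\cite{CDLV} and by Bienvenu et al.~\cite{BCLW}.

\section{Conclusions}\label{section:conclusions}

The \exptime upper bound for subsumption in \flbotreg with TBoxes follows from a normal form for right sides and a single loop invariant.
The bottom concept is handled like any other atom, and regular expressions on left sides are merely evaluated in a finite graph.
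When the subsumption fails, the final graph is a countermodel with $2^{O(n)}$ elements.

The algorithm was chosen for the brevity of its proof.
Like Pratt's, it takes exponential time even on easy instances, and we make no claim about its performance in practice.
It would be interesting to combine it with a goal-directed generation of types, in the spirit of the reasoner for \flo described in~\cite{Flower}.

\appendix

\section{Proof of the lower bound}\label{appendix:hardness}

We show that subsumption in \flo with TBoxes is \exptime-hard.
The result is from~\cite{BBL,Hofmann}, and the argument below is a routine encoding of computations.

Every language in \exptime is accepted by an alternating Turing machine working in polynomial space~\cite{CKS}.
Fix such a machine.
We may assume that it has one tape, that each state is accepting, existential, or universal, and that there are two total transition functions, so that each configuration $c$ has successors $s_0(c)$ and $s_1(c)$.
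(Halting configurations are their own successors, and rejecting states count as existential.)
The set $W$ of \emph{accepted} configurations is the least set containing
\begin{compactitem}
\item every configuration with an accepting state,
\item every existential configuration with a successor in $W$, and
\item every universal configuration with both successors in $W$.
\end{compactitem}

Given an input, let the machine work on a circular tape with $p\geq3$ cells, indexed modulo $p$, where $p$ is polynomial in the input length and exceeds the space used.
Let $\Gamma$ consist of the tape symbols and of the pairs of a state and a tape symbol.
A configuration is a word $c=c_0\dots c_{p-1}$ over $\Gamma$ in which exactly one letter carries a state.
There are functions $f_0,f_1\colon\Gamma^3\to\Gamma$, depending only on the machine, such that the $i$-th letter of $s_j(c)$ is $f_j(c_{i-1},c_i,c_{i+1})$.

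We use role names $r_0,r_1$ and concept names $R$ and $A_{i,a}$.
For all cells $i$, all $a,b,d\in\Gamma$, and $j\in\{0,1\}$, the TBox $\Tt$ contains
\begin{align*}
A_{i-1,a}\sqcap A_{i,b}\sqcap A_{i+1,d}&\sqsubseteq\forall r_j.A_{i,f_j(a,b,d)},\\
A_{i,a}&\sqsubseteq R&&\text{if $a$ carries an accepting state},\\
A_{i,a}\sqcap\forall r_j.R&\sqsubseteq R&&\text{if $a$ carries an existential state},\\
A_{i,a}\sqcap\forall r_0.R\sqcap\forall r_1.R&\sqsubseteq R&&\text{if $a$ carries a universal state}.
\end{align*}
For a configuration $c$, put $C_c=A_{0,c_0}\sqcap\dots\sqcap A_{p-1,c_{p-1}}$.
We claim that $c\in W$ if and only if $C_c\sqsubseteq_\Tt R$.

The axioms in the first line give $C_c\sqsubseteq_\Tt\forall r_j.C_{s_j(c)}$.
Together with the other three lines, this shows that the set $\{c\mid C_c\sqsubseteq_\Tt R\}$ is closed under the three clauses defining $W$.
It therefore contains~$W$.

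Conversely, let $\Ii$ have all configurations as its universe, with $A_{i,a}^\Ii=\{c\mid c_i=a\}$, with $R^\Ii=W$, and with $r_j^\Ii$ the graph of $s_j$.
By the definitions of $f_j$ and $W$, this is a model of $\Tt$.
Since $c\in C_c^\Ii$, the subsumption $C_c\sqsubseteq_\Tt R$ implies $c\in W$.

Taking for $c$ the initial configuration, we obtain in polynomial time an \flo instance whose answer is positive exactly when the machine accepts the input.\qed

\end{document}
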